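# A short proof of the affinity bound for two mixtures of product measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) bounded the Hellinger affinity of two mixtures of product measures from below, and derived semiparametric minimax rates from this bound. We give a short proof of their theorem. The observations are revealed one at a time, and the two predictions of the next observation are compared through the two posterior distributions of the mixing parameter. The tools are the chain rule for the Kullback–Leibler divergence and Pinsker's inequality. The proof gives an explicit constant and shows that one of the two hypotheses of the theorem, which limits the expected number of observations in a partitioning set, can be dropped.

**AMS subject classifications:** Primary 62G05, 62C20; secondary 62B10.

**Keywords and phrases:** Minimax lower bound, mixtures, Hellinger affinity, Kullback–Leibler divergence, posterior distribution.

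## 1. Introduction

Suppose that a real parameter $\chi(P)$ is to be estimated from $n$ independent observations whose distribution $P$ belongs to a model $\mathcal P$. Le Cam's method [7] bounds the minimax risk from below by means of two families $P_\lambda$ and $Q_\lambda$ in the model and a prior $\pi$ on their index. If $\chi$ separates the families by $\varepsilon_n$, and the Hellinger affinity of the mixtures

$$\bar P_n=\int P_\lambda^n\,d\pi(\lambda),\qquad \bar Q_n=\int Q_\lambda^n\,d\pi(\lambda)$$

stays away from zero, then no estimator converges uniformly at a rate faster than $\varepsilon_n$. The appendix recalls this fact.

Birgé and Massart [4] bounded the affinity when $P_\lambda$ does not depend on $\lambda$. Robins, Tchetgen Tchetgen, Li and van der Vaart [10, Theorem 2.1] allowed both measures to be mixtures, in order to treat models with two unknown functions of unequal smoothness. Their theorem has since been used for heterogeneous treatment effects [6] and structure-agnostic estimation [3]. A chi-square version is given in [8, Theorem 2.2].

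The proof in [10] has three stages. It factorizes the affinity given the multinomial counts of a partition of the sample space. Within each partitioning set it then expands the likelihoods twice over subsets of the observations. Finally it averages the resulting series over binomial counts, and for this it assumes that the expected counts are bounded. Poissonization, used for instance in [2] for a different pair of mixtures, is an alternative to the first stage, but leaves mixtures of products to be compared within each set.

The proof in this paper has none of these stages. By the chain rule we need only compare two densities of a *single* observation, namely its conditional densities given the past under $\bar P_n$ and $\bar Q_n$. Their difference is a sum of three terms, which lead directly to the bound.

Writing the divergence from a Bayesian mixture as a sum of prediction errors is a classical device (see e.g. [12]). Bubeck, Chen and Li [5] and Acharya, Canonne, Liu, Sun and Tyagi [1] used the chain rule to compare a mixture to a simple null hypothesis. The argument of [1] is the closest to ours: for Rademacher perturbations of a uniform distribution it controls each step by the posterior means of the signs, and these by Pinsker's inequality and mutual information. When $P_\lambda$ is free of $\lambda$, our proof is essentially that argument. What we add for two mixtures is the decomposition (4.6), together with a comparison of the two posteriors to each other.

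Section 2 states the theorem, and Section 3 illustrates it on an example from [10]. The whole proof is in Section 4, which can be read directly after Section 2.

### 1.1. Notation

For probability measures $P$ and $Q$ with densities $p$ and $q$ relative to a measure $\mu$, the affinity, the Kullback–Leibler divergence and the $L_1$-distance are

$$\rho(P,Q)=\int\sqrt{pq}\,d\mu,\qquad K(Q,P)=\int q\log\frac qp\,d\mu,\qquad \|Q-P\|=\int|q-p|\,d\mu.$$

We also write $K(q,p)$ for $K(Q,P)$. The Hölder norm of order $\alpha$ is $\|\cdot\|_\alpha$, and $\lesssim$ denotes inequality up to a universal constant.

## 2. Main result

The setting is that of [10]. The sample space $\mathcal X$ is divided into disjoint measurable sets $\mathcal X_1,\ldots,\mathcal X_k$. The index $\lambda=(\lambda_1,\ldots,\lambda_k)$ ranges over a product $\Lambda=\Lambda_1\times\cdots\times\Lambda_k$ of measurable spaces, which carries a product prior $\pi=\pi_1\otimes\cdots\otimes\pi_k$. The probability measures $P_\lambda$ and $Q_\lambda$ have $\mu$-densities $p_\lambda(x)$ and $q_\lambda(x)$ that are measurable in $(\lambda,x)$. For every $j$ we assume that:

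1. $P_\lambda$ and $Q_\lambda$ give $\mathcal X_j$ the same mass $p_j$, which does not depend on $\lambda$;
2. on $\mathcal X_j$ both measures are determined by $\lambda_j$.

With $p=\int p_\lambda\,d\pi(\lambda)$ and $q=\int q_\lambda\,d\pi(\lambda)$, put

$$
\begin{aligned}
a&=\max_j\sup_\lambda\frac1{p_j}\int_{\mathcal X_j}\frac{(p_\lambda-p)^2}{p_\lambda}\,d\mu,\\
b&=\max_j\sup_\lambda\frac1{p_j}\int_{\mathcal X_j}\frac{(q_\lambda-p_\lambda)^2}{p_\lambda}\,d\mu,\\
d&=\max_j\sup_\lambda\frac1{p_j}\int_{\mathcal X_j}\frac{(q-p)^2}{p_\lambda}\,d\mu.
\end{aligned}
$$

**Theorem 2.1.** *Suppose that $\underline B\le p_\lambda\le\overline B$ for all $\lambda$, where $\underline B$ and $\overline B$ are positive constants, and let $R=\overline B/\underline B$. Then, for every $n$,*

$$K(\bar Q_n,\bar P_n)\le 9R^2n^2(\max_jp_j)(b^2+ab)+3Rnd. \tag{2.1}$$

*Consequently, with $C=9R^2/2$,*

$$
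\begin{aligned}
\rho(\bar P_n,\bar Q_n)&\ge\exp\Big(-Cn^2(\max_jp_j)(b^2+ab)-Cnd\Big)\\
&\ge 1-Cn^2(\max_jp_j)(b^2+ab)-Cnd.
\end{aligned}\tag{2.2}
$$

Theorem 2.1 of [10] is the last bound in (2.2), under the additional hypothesis that $np_j(1\vee a\vee b)\le A$ for all $j$, and with $C$ allowed to depend on $A$, $\underline B$ and $\overline B$. It is therefore contained in the theorem above. The chi-square bound of [8] also requires this hypothesis. Where it applies it yields a bound of the form (2.1), and we do not claim to recover the chi-square bound itself.

The essential feature of (2.1) is the absence of a term in $a^2$, which would appear if each mixture were compared separately to the product measure with marginal density $p$. In the proof, the two predictions of an observation differ for three reasons:

- The prior means $q$ and $p$ differ. This contributes $d$.
- The posterior has moved away from the prior, so that $q_\lambda-p_\lambda$ no longer averages to $q-p$. This contributes $b$ times the squared displacement, for which we have a bound proportional to $a+b$.
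- The two posteriors differ, so that they average $p_\lambda$ differently. This contributes $a$ times their squared distance, for which we have a bound proportional to $b$ alone.

The proof is given in Section 4.

## 3. Estimating a mean response with missing data

The result and the construction of this section are those of [10, Section 3]. We include them to show how the theorem is applied.

We observe copies of $X=(YA,A,Z)$, where $Y$ and $A$ take values in $\{0,1\}$ and are conditionally independent given $Z\in[0,1]^s$. Write $1/u(z)=\mathrm P(A=1\mid Z=z)$ and $v(z)=\mathrm P(Y=1\mid Z=z)$. For $\alpha,\beta>0$ and $M>2$, let $\mathcal P$ be the model in which $Z$ has density $u/2$, the norms $\|u\|_\alpha$ and $\|v\|_\beta$ are at most $M$, and $1/u$ and $v$ take values in $[1/4,3/4]$. The parameter is $\chi=\mathrm EY=\frac12\int uv\,dz$.

**Theorem 3.1** ([10])**.** *The minimax root mean square error for $\chi$ over $\mathcal P$ is at least a positive multiple of $n^{-(2\alpha+2\beta)/(2\alpha+2\beta+s)}$.*

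*Proof.* Let $l=\lceil n^{2/(2\alpha+2\beta+s)}\rceil$, and divide $[0,1]^s$ into $k=l^s$ equal cubes with lower corners $z_j$. Let $\mathcal X_j$ be the set where $Z$ is in the $j$th cube. Take a nonzero $C^\infty$ function $H$ with support in $(0,1)^s$, integral zero and $|H|\le1/4$. For $\lambda$ uniformly distributed on $\{-1,1\}^k$, set

$$H_\lambda(z)=\sum_j\lambda_jH\big(l(z-z_j)\big),\qquad u_\lambda=2+l^{-\alpha}H_\lambda,\qquad v_\lambda=\tfrac12+l^{-\beta}H_\lambda.$$

The norms $\|l^{-\alpha}H_\lambda\|_\alpha$ and $\|l^{-\beta}H_\lambda\|_\beta$ are bounded uniformly in $l$ and $\lambda$. Hence the constraints of the model hold once $H$ is multiplied by a small constant. Let $Q_\lambda$ have parameter $(u_\lambda,v_\lambda)$. Let $P_\lambda$ have parameter $(u_\lambda,1/2)$ if $\alpha\le\beta$, and $(2,v_\lambda)$ otherwise. Then

$$\chi(P_\lambda)=\tfrac12,\qquad \chi(Q_\lambda)=\tfrac12+\tfrac12\,l^{-\alpha-\beta}\int H^2\,dz.$$

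At the three possible values $(0,0)$, $(1,1)$, $(0,1)$ of $(YA,A)$, the density of $X$ equals $(u-1)/2$, $v/2$, $(1-v)/2$. Hence $p_j=1/k$ and $1/8\le p_\lambda\le5/8$. The density is affine in $(u,v)$ and $H_\lambda$ has prior mean zero, so $d=0$. Moreover $a\lesssim l^{-2(\alpha\wedge\beta)}$ and $b\lesssim l^{-2(\alpha\vee\beta)}$. By (2.2),

$$-\log\rho(\bar P_n,\bar Q_n)\lesssim n^2l^{-s-2\alpha-2\beta}\le1.$$

Proposition 5.1 now gives the result. □

## 4. Proof of main result

We use three standard properties of $K$ (see [11, Section 2.4] and [9, Chapter 2]). By Jensen's inequality and $\log x\le x-1$, any two probability measures with densities $p>0$ and $q$ satisfy

$$-2\log\rho(P,Q)\le K(Q,P)\le\int\frac{(q-p)^2}{p}\,d\mu. \tag{4.1}$$

The *chain rule* applies to two laws of a pair $(U,V)$ with densities relative to a product measure. It states that their divergence equals the divergence of the laws of $U$ plus the mean, under the first law, of the divergence of the conditional laws of $V$ given $U$. In particular $K$ is additive over products. Therefore *Pinsker's inequality* $\|Q-P\|^2\le2K(Q,P)$ gives, for product probability measures $\sigma=\otimes_j\sigma_j$ and $\tau=\otimes_j\tau_j$,

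$$\sum_j\|\sigma_j-\tau_j\|^2\le2K(\sigma,\tau). \tag{4.2}$$

We may assume that $p_\lambda(x)$ and $q_\lambda(x)$ depend on $\lambda_j$ only, for every $x\in\mathcal X_j$. Indeed, fixing the other coordinates at arbitrary values gives such versions of the densities, and leaves $a$, $b$ and $d$ unchanged. The bounds on $p_\lambda$ are used in the form

$$\frac1{\hat p}\le\frac R{p_\lambda}\qquad\text{for every }\lambda\text{ and every mixture }\hat p\text{ of the densities }p_{\lambda'},\ \lambda'\in\Lambda. \tag{4.3}$$

There are two lemmas. The first shows that the two posteriors are close to each other and to the prior. The second turns this into a bound on the difference of the predictions.

Fix $m\ge0$, let $(X_1,\ldots,X_m)$ have law $\bar Q_m$, and define random probability measures on $\Lambda$ by

$$d\sigma(\lambda)\propto\prod_{i=1}^mq_\lambda(X_i)\,d\pi(\lambda),\qquad d\tau(\lambda)\propto\prod_{i=1}^mp_\lambda(X_i)\,d\pi(\lambda). \tag{4.4}$$

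The norming constants are almost surely positive and finite. Each factor of either likelihood depends on a single coordinate of $\lambda$. Thus $\sigma$ and $\tau$, like $\pi$, are product measures. We write $\sigma_j$ and $\tau_j$ for their marginals.

**Lemma 4.1.** *The posteriors (4.4) satisfy*

$$\mathrm E\sum_j\|\sigma_j-\tau_j\|^2\le2mb,\qquad \mathrm E\sum_j\|\sigma_j-\pi_j\|^2\le4Rm(a+b).$$

*Proof.* Consider the two laws of $(\lambda,X_1,\ldots,X_m)$ with densities $\prod_iq_\lambda(x_i)$ and $\prod_ip_\lambda(x_i)$ relative to $\pi\otimes\mu^m$. Compute their divergence by the chain rule, once conditioning on the observations and once on $\lambda$. This gives

$$K(\bar Q_m,\bar P_m)+\mathrm EK(\sigma,\tau)=m\int K(q_\lambda,p_\lambda)\,d\pi(\lambda). \tag{4.5}$$

The first term is nonnegative, and $K(q_\lambda,p_\lambda)\le\sum_jp_jb=b$ by (4.1). Hence $\mathrm EK(\sigma,\tau)\le mb$, and (4.2) gives the first inequality.

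For the second, repeat the argument with $p$ in place of $p_\lambda$. This likelihood is free of $\lambda$, so its posterior is $\pi$. By (4.1) and (4.3),

$$K(q_\lambda,p)\le 2\int\frac{(p_\lambda-p)^2+(q_\lambda-p_\lambda)^2}{p}\,d\mu\le2R(a+b).$$

Hence $\mathrm EK(\sigma,\pi)\le2Rm(a+b)$, and we apply (4.2) again. □

**Lemma 4.2.** *For any product probability measures $\sigma$ and $\tau$ on $\Lambda$, the densities $\hat q=\int q_\lambda\,d\sigma(\lambda)$ and $\hat p=\int p_\lambda\,d\tau(\lambda)$ satisfy*

$$K(\hat q,\hat p)\le3R\sum_jp_j\Big(d+b\,\|\sigma_j-\pi_j\|^2+a\,\|\sigma_j-\tau_j\|^2\Big).$$

*Proof.* Since $\int(q_\lambda-p_\lambda)\,d\pi(\lambda)=q-p$ and $\sigma-\tau$ has total mass zero, we have, $\mu$-almost everywhere,

$$\hat q-\hat p=(q-p)+\int(q_\lambda-p_\lambda)\,d(\sigma-\pi)(\lambda)+\int(p_\lambda-p)\,d(\sigma-\tau)(\lambda). \tag{4.6}$$

On $\mathcal X_j$ the integrands depend on $\lambda_j$ only, so the two integrals can be taken relative to $\sigma_j-\pi_j$ and $\sigma_j-\tau_j$. By (4.3), the functions $q-p$, $q_\lambda-p_\lambda$ and $p_\lambda-p$ have squared norms in $L_2(\mathcal X_j,d\mu/\hat p)$ at most $Rp_jd$, $Rp_jb$ and $Rp_ja$, for every $\lambda$. Minkowski's integral inequality therefore gives

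$$\int_{\mathcal X_j}\frac{(\hat q-\hat p)^2}{\hat p}\,d\mu\le Rp_j\Big(\sqrt d+\sqrt b\,\|\sigma_j-\pi_j\|+\sqrt a\,\|\sigma_j-\tau_j\|\Big)^2.$$

Apply $(x+y+z)^2\le3(x^2+y^2+z^2)$, sum over $j$, and use (4.1). □

*Proof of Theorem 2.1.* Take $\sigma$ and $\tau$ in Lemma 4.2 to be the posteriors (4.4). By Bayes' formula, $\hat q$ and $\hat p$ are then the conditional densities of $X_{m+1}$ given $X_1,\ldots,X_m$ under $\bar Q_{m+1}$ and $\bar P_{m+1}$. Write $K_m=K(\bar Q_m,\bar P_m)$, with $K_0=0$. The chain rule and the two lemmas give

$$
\begin{aligned}
K_{m+1}&=K_m+\mathrm EK(\hat q,\hat p)\\
&\le K_m+3Rd+3R(\max_jp_j)\big(4Rm\,b(a+b)+2m\,ab\big)\\
&\le K_m+3Rd+18R^2m\,(\max_jp_j)(b^2+ab),
\end{aligned}
$$

where we used $\sum_jp_j=1$ and $R\ge1$. Summing over $m=0,\ldots,n-1$ yields (2.1), because $\sum_{m<n}m\le n^2/2$. Finally, (2.2) follows from the left inequality in (4.1) and $e^{-x}\ge1-x$. □

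**Remark 4.1.** *The constants $\underline B$ and $\overline B$ enter only through (4.3). The theorem therefore remains true for positive densities, relative to a $\sigma$-finite measure, that satisfy $p_\lambda\le Rp_{\lambda'}$ for all $\lambda$ and $\lambda'$. As in [10], no pointwise bound on $q_\lambda$ is needed.*

## 5. Appendix: Minimax risk and affinity

The following standard form of Le Cam's bound is used only in Section 3.

**Proposition 5.1.** *Suppose that $P_\lambda,Q_\lambda\in\mathcal P$ satisfy $\chi(P_\lambda)\le t$ and $\chi(Q_\lambda)\ge t+\varepsilon$ for all $\lambda$, where $t\in\mathbb R$ and $\varepsilon>0$. Then every estimator $T$ based on $n$ observations satisfies*

$$\sup_{P\in\mathcal P}\mathrm E_P\big(T-\chi(P)\big)^2\ge\frac{\varepsilon^2}{8}\,\rho(\bar P_n,\bar Q_n)^2.$$

*Proof.* Let $f$ and $g$ be the densities of $\bar P_n$ and $\bar Q_n$. Twice the supremum is at least

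$$\int\big[(T-t)_+^2\,f+(t+\varepsilon-T)_+^2\,g\big]\,d\mu^n\ge\frac{\varepsilon^2}2\int f\wedge g\,d\mu^n.$$

By the Cauchy–Schwarz inequality, $\rho(\bar P_n,\bar Q_n)^2\le\int f\wedge g\,d\mu^n\int f\vee g\,d\mu^n\le2\int f\wedge g\,d\mu^n$. □
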